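\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand\bx{\mathbf x}
\newcommand\bw{\mathbf w}
\newcommand\rd{{\rm d}}
\newcommand\K{\mathcal K}
\newcommand\D{\mathcal D}
\newcommand\supp{{\rm supp}\,}

\begin{document}
\title{Limits of the implicit function theorem for nonlinear systems with incommensurate delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time-delay implicit function theorem of Chen, Ghanes and Barbot solves an algebraic constraint with commensurate delays by a bicausal change of coordinates, under a condition on its differential for which they propose an algorithmic test. We show that neither the theorem nor the test extends to incommensurate delays. For any two delays with irrational ratio, we construct a quadratic function of three signals whose differential is a row of a unimodular matrix, but which is not a component of any time-invariant meromorphic bicausal change of coordinates. It becomes one when an auxiliary signal is added. For three delays, we construct a quadratic function which satisfies the condition exactly when the Arnoux--Rauzy algorithm stops on the delays. The exceptional delays form, up to countably many planes, the cone over the Rauzy gasket, and no algorithm which accesses the delays through sign tests can check the condition. For arbitrary delays, a right-inverse of the differential which is regular along a solution still gives a local causal retraction onto the solutions.
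\end{abstract}

\begin{IEEEkeywords}
nonlinear systems, incommensurate delays, bicausal changes of coordinates, implicit function theorem, causality, Rauzy gasket
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}
Consider two quadratic equations with time-delays:
\begin{align}
\mu={}&y_1(t)-y_1(t-p)+y_2(t)\nonumber\\
&-z(t-2p-2q)\,y_2(t-q)=0,\label{Eq:mu}\\
\lambda={}&\sum_{i=1}^3\big[y_i(t)-z_i(t-h)\,y_i(t-\ell_i)\nonumber\\
&\qquad+z_i(t-2h)\,z_i(t-3h)\big]=0,\label{Eq:lambda}
\end{align}
where $p,q,\tau_1,\tau_2,\tau_3>0$, $h=\tau_1+\tau_2+\tau_3$ and $\ell_i=h-\tau_i$. In both cases the unknown is $x=(y,z)$. We ask whether the left-hand side can be taken as a new coordinate, by a transformation which is causal, has a causal inverse, and uses finitely many delays. For commensurate delays the answer is yes for both equations. We will see that for (\ref{Eq:mu}) it is no whenever $p/q$ is irrational, and that for (\ref{Eq:lambda}) it is no exactly on a fractal set of delays.

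For commensurate delays, such questions are treated with the modules over non-commutative rings introduced in \cite{xia}. The completion of polynomial matrices to unimodular ones is studied in \cite{marquez07}. By \cite[Theorem~2]{califano}, functions with independent differentials can be completed to bicausal coordinates if and only if these differentials span a closed submodule with a causal right-annihilator. Chen, Ghanes and Barbot \cite{chen} call this condition \textbf{(C)} and show that it is equivalent to the existence of a polynomial right-inverse of the Jacobian. They deduce an implicit function theorem, propose a Euclid-type algorithm to check \textbf{(C)}, and apply both to delayed differential-algebraic equations (DDAEs). Nonlinear systems with incommensurate delays have been considered for other purposes, see e.g.\ \cite{marquez00}, but we know of no result on whether this theory extends to them. The linear time-invariant case suggests that it might, since the Quillen--Suslin theorem \cite{lam} completes right-invertible polynomial matrices in any number of delay operators.

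Our first result, Theorem~\ref{Thm:two}, shows that the implicit function theorem fails with two delays. The function $\mu$ satisfies \textbf{(C)}, and its Jacobian can even be completed to a unimodular matrix. So there is no obstruction in linear algebra, but no completion consists of exact differentials. The obstruction disappears when one signal is added which does not occur in the equation. The construction starts from a stably free module of the kind found in \cite{ojanguren,stafford} and passes to its total space, as in Hochster's example on cancellation \cite{hochster}. The new part is to exclude the nonlinear transformations which mix $z$ with $y$. The result is a time-delay counterpart of the stable coordinate problem for polynomials \cite{makar}, to which a counterexample without delays was given recently in \cite{openai}.

Our second result, Theorem~\ref{Thm:three}, shows that with three delays condition \textbf{(C)} itself cannot be checked by sign tests on the delays. For (\ref{Eq:lambda}), it fails on a set of delays which is essentially the Rauzy gasket \cite{levitt,arnoux}. We also bound from below the number of delays needed to solve (\ref{Eq:lambda}) near one point of this set. The graphs used in the proof and their reduction are known from systems of isometries \cite{levitt,dynnikov,avila}. What we add is that a causal right-inverse forces a cycle in such a graph.

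Section~\ref{sec:2} sets up the algebraic framework for real delays. Sections~\ref{sec:3} and \ref{sec:4} treat (\ref{Eq:mu}) and (\ref{Eq:lambda}), respectively. Section~\ref{sec:5} gives a weak implicit function theorem for arbitrary delays and the consequences for DDAEs. Section~\ref{sec:6} lists some open questions.

\section{Notations and Preliminaries}\label{sec:2}
We use the framework of \cite{xia,chen} with real exponents. A transformation may use any non-negative delays, and not only those of the equation. Our negative results therefore also hold under narrower conventions.

\smallskip
\noindent{\small
\begin{tabular}{p{0.12\columnwidth}p{0.78\columnwidth}}
$x(s)$ & the sample $x(t+s)$, $s\in\mathbb R$, said to be at time $s$.\\
$\K^*$ & the field of meromorphic functions of finitely many samples. For $c\in\K^*$, $c(s)$ is $c$ with all its samples shifted by $s$.\\
$\K$ & the subfield of functions of samples at times $\le0$.\\
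$\D$ & the ring of finite sums $\sum_s\delta^sc_s$, with $s\in\mathbb R$, $c_s\in\K^*$ and $c\,\delta^s=\delta^sc(s)$. We call $c_s$ the \emph{right coefficients}.\\
$\K(\delta]$ & the subring of \emph{causal} operators: $s\ge0$, and $c_s$ depends only on samples at times $\le s$.\\
$\supp\zeta$ & the set of exponents which occur in a vector $\zeta\in\D^n$.\\
$\deg_\phi\zeta$ & the maximum of $\phi$ on $\supp\zeta$, for a $\mathbb Q$-linear map $\phi:\mathbb R\to\mathbb R$ and $\zeta\ne0$.
\end{tabular}}
\smallskip

Finitely many elements of $\D$ lie in a skew Laurent polynomial ring in finitely many variables over a field. Hence $\D$ is an Ore domain \cite{mcconnell}. In particular, by comparing leading parts,
\begin{equation}\label{Eq:deg}
\deg_\phi(\zeta r)=\deg_\phi\zeta+\deg_\phi r,\qquad \zeta\neq0,\ 0\neq r\in\D.
\end{equation}
For $\nu\in\K^k$, the Jacobian $L\in\K^{k\times n}(\delta]$ is defined by $\rd\nu=L\,\rd x$. If $\xi=\sum_s\delta^s\xi_s\in\D^n$, then
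\begin{equation}\label{Eq:var}
L\xi=\sum_v\delta^v\sum_s\frac{\partial\nu(v)}{\partial x(s)}\,\xi_s .
\end{equation}

\begin{defn}
A \emph{bicausal change of coordinates} is a map $w=\varphi(\bx)\in\K^n$ with an inverse $x=\psi(\bw)\in\K^n$. Bold letters denote finitely many present and past samples. The Jacobian $\Psi$ of $\psi$ is then unimodular, i.e., invertible over $\K(\delta]$. For a non-constant $\nu\in\K$ with Jacobian $L$, we consider three properties.
\begin{itemize}
\item[\textbf{(B)}] $\nu$ is a component of a bicausal change of coordinates.
\item[\textbf{(R)}] $LL^\dagger=1$ for some $L^\dagger\in\K^n(\delta]$.
\item[\textbf{(C)}] The submodule $\K(\delta]L$ is closed, i.e., it contains a causal row $\omega$ whenever it contains $\alpha\omega$ for some $0\ne\alpha\in\K(\delta]$. Moreover, its right-annihilator $\{\xi\in\D^n\mid L\xi=0\}$ is generated by causal vectors.
\end{itemize}
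The equation $\nu=0$ is \emph{rectifiable} if some bicausal change of coordinates turns it into $w_1=0$, in such a way that $\psi$, $\Psi$ and $\Psi^{-1}$ have meromorphic restrictions to $w_1\equiv0$.
\end{defn}

An implicit function $\tilde x_1=\eta(\tilde\bx_2)$ as in \cite[Corollary~1]{chen} is put in this form by taking $w_1=\tilde x_1-\eta(\tilde\bx_2)$. For arbitrary delays, \textbf{(B)} implies \textbf{(R)}, with $L^\dagger$ a column of $\Psi$. Also \textbf{(R)} implies \textbf{(C)}. Indeed, the columns of ${\rm I}-L^\dagger L$ generate the right-annihilator, and $\alpha\omega\in\K(\delta]L$ gives $\omega({\rm I}-L^\dagger L)=0$. For commensurate delays, the three properties are equivalent by \cite[Theorem~1]{chen}. Our proofs do not use that theorem.

A \emph{signal} is any map $\mathbb R\to\mathbb R^n$, and a \emph{solution} is a signal on which $\nu$ vanishes at all times. Signals carry the product topology, so a neighborhood restricts finitely many samples. A function or an operator is \emph{regular} along a signal if it, or each of its coefficients, is analytic at every time shift of that signal.

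\begin{defn}
A \emph{causal retraction} at a solution $\bar x$ is a time-invariant $C^2$ map $\rho$ with finitely many non-negative delays such that, for each $t$, we have $\nu(\rho(w))(t)=0$ for all signals $w$ near $\bar x$, and $\rho(x)(t)=x(t)$ for all solutions $x$ near $\bar x$. The neighborhoods may depend on $t$.
\end{defn}

A rectifying change of coordinates which is regular along $\bar x$, together with its inverse, gives a causal retraction by setting $w_1$ to zero.

\begin{lem}\label{Lem:binom}
Let $X=m\delta^a$ and $Y=m'\delta^{a'}$ with $m,m'\in\K^*\setminus\{0\}$.
\begin{itemize}
\item[(i)] We have $X^{-1}Y=(m'/m)(a)\,\delta^{a'-a}$. An elementary column operation replaces $1-Y$ by $1-X^{-1}Y$, namely
$$(1-Y)-(1-X)X^{-1}Y=1-X^{-1}Y.$$
\item[(ii)] We have $YX=XYg$, where $g=\frac{m'(a+a')\,m(a)}{m(a+a')\,m'(a')}$. If $g\ne1$, then $(1-X)u+(1-Y)v=1$ for
$$u=(Yg-1)(g-1)^{-1},\qquad v=(g-X)(g-1)^{-1}.$$
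\item[(iii)] Over any ring, if $A_1u+A_2v=1$, then elementary column operations bring any row $[A_1,A_2,A_3]$ to $[1,0,0]$.
\end{itemize}
\end{lem}
\begin{proof}
Items (i) and (ii) follow by expanding the products. For (iii), add $(A_1u+A_2v)(1-A_3)$ to the third entry, which becomes $1$. Then use it to make the first entry $1$ and the other two $0$.
\end{proof}

\section{Failure of the implicit function theorem for two delays}\label{sec:3}
\begin{thm}\label{Thm:two}
Let $p,q>0$ and let $\mu$ be given by (\ref{Eq:mu}).
\begin{itemize}
\item[(i)] The Jacobian of $\mu$ is a row of a unimodular matrix. In particular, $\mu$ satisfies \textbf{(R)} and \textbf{(C)}.
\item[(ii)] As a function of $(y_1,y_2,z,\omega)$, where $\omega$ is an auxiliary scalar signal, $\mu$ satisfies \textbf{(B)}.
\item[(iii)] As a function of $(y_1,y_2,z)$, $\mu$ satisfies \textbf{(B)} if $p/q$ is rational.
\item[(iv)] If $p/q$ is irrational, then as a function of $(y_1,y_2,z)$, $\mu$ does not satisfy \textbf{(B)}, and $\mu=0$ is not rectifiable.
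\end{itemize}
\end{thm}

\begin{rem}
Thus \cite[Theorem~2]{califano} and \cite[Theorem~1 and Corollary~1]{chen} extend to no pair of incommensurate delays. They cannot be repaired by a condition on the Jacobian as weak as unimodular completability. Item (iv) is a statement about causality, since $z$ can be computed from $(\mu,y_1,y_2)$ if future samples are allowed. The idea of its proof is that the tangent spaces of the sets $\{\mu=0,\ z\text{ given}\}$ determine a past value of $z$. In bicausal coordinates, they could not depend on so distant a past.
\end{rem}

Write $\mu=A_1y_1+A_2y_2$, where
$$A_1=1-\delta^p,\qquad A_2=1-\delta^qb,\qquad b=z(-2p-q).$$
By Lemma~\ref{Lem:binom}\,(ii), $A_1u+A_2v=1$ with $g=b(p)/b$ and
\begin{equation}\label{Eq:uv}
u(g-1)=-1+\delta^qb(p),\qquad v(g-1)=g-\delta^p .
\end{equation}
The operators $u$ and $v$ are causal. Let
$$P=\{\zeta\in\D^2\mid A_1\zeta_1+A_2\zeta_2=0\}.$$
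A nonzero element of $P$ has two nonzero components. By the Ore property applied to the second components, any nonzero $\zeta,\zeta'\in P$ satisfy
\begin{equation}\label{Eq:rankone}
\zeta r=\zeta'r'\quad\text{for some nonzero } r,r'\in\D.
\end{equation}
The module $P$ contains the causal vectors
$$\xi=\begin{bmatrix}uA_1-1\\ vA_1\end{bmatrix},\qquad \xi'=\begin{bmatrix}uA_2\\ vA_2-1\end{bmatrix},$$
which satisfy $\xi u+\xi'v=0$. The next lemma says that they can be recognized from their supports in any coordinates.

\begin{lem}\label{Lem:support}
Let $p/q$ be irrational, and let $b$ be any non-constant element of $\K^*$ in the formulas above. Let $\Theta:P\to\D^3$ be an injective map of right $\D$-modules. If $\zeta\in P$ and $\supp\Theta\zeta\subseteq\supp\Theta\xi$, then $\zeta\in\xi\K^*$. The same holds with $\xi'$ in place of $\xi$.
\end{lem}

We first prove the theorem and then the lemma.

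\begin{proof}[Proof of Theorem \ref{Thm:two}]
(i) The Jacobian is $L=[A_1,A_2,A_3]$ with $A_3=-y_2(-q)\delta^{2p+2q}$. By Lemma~\ref{Lem:binom}\,(iii), $LQ=[1,0,0]$ for a unimodular $Q$. So $L$ is the first row of $Q^{-1}$.

(ii) Put $\tilde y_1=y_1+u\omega$ and $\tilde y_2=y_2+v\omega$. Then $(\mu,\tilde y_1,\tilde y_2,z)$ is a bicausal change of coordinates. Its inverse is given by $\omega=A_1\tilde y_1+A_2\tilde y_2-\mu$, $y_1=\tilde y_1-u\omega$ and $y_2=\tilde y_2-v\omega$.

(iii) Start from $X=\delta^p$ and $Y=z(-2p-2q)\delta^q$. Apply Lemma~\ref{Lem:binom}\,(i) repeatedly, subtracting the smaller exponent from the larger one, until one exponent is zero. Each step advances the samples by the amount subtracted. The total is less than $p+q$, so all the operations are causal. The two monomials always generate the same non-abelian group. Hence the final monomial of exponent zero is a function $m\ne1$, and $1-m$ is a unit. It follows that $[A_1,A_2]Q=[1,0]$ for a unimodular $Q$ whose coefficients depend only on $z$. Then $(Q^{-1}y,z)$ is a bicausal change of coordinates with first component $\mu$.

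(iv) Suppose that $x=\psi(\bw)$ is a bicausal change of coordinates such that either $\mu=w_1$, or $\psi$ rectifies $\mu=0$. In the first case, we express everything in terms of $w$. In the second case, we also restrict everything to $w_1\equiv0$. From now on, $\K^*$ and $\D$ refer to functions of $w$, or of $(w_2,w_3)$, respectively. In both cases $L\Psi=[\alpha,0,0]$, and $\alpha\ne0$ because $L\neq0$.

Write $z=f(\bw)$, and let $F$ be the third row of $\Psi$. Its entries $F_2,F_3$ are the Jacobians of $f$ with respect to $w_2,w_3$. The function $f$ is not constant. Otherwise the last two columns of $\Psi$ would lie in $P\times\{0\}$, and they would be dependent by (\ref{Eq:rankone}). Let $d$ be the largest delay on which $f$ depends, and put
$$\mathcal F=\{c\in\K^*\mid c\text{ depends only on samples at times}\ge-d\}.$$
This subfield is stable under forward shifts, and
\begin{equation}\label{Eq:old}
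z\in\mathcal F,\qquad z(-p)\notin\mathcal F.
\end{equation}
We will contradict (\ref{Eq:old}).

Define $\Theta\zeta=\Psi^{-1}[\zeta_1,\zeta_2,0]^T$ for $\zeta\in P$. The image of $\Theta$ is the set of $\tilde\zeta\in\D^3$ such that
\begin{equation}\label{Eq:system}
\tilde\zeta_1=0,\qquad F_2\tilde\zeta_2+F_3\tilde\zeta_3=0.
\end{equation}
Since $\Psi^{-1}$ and $\xi$ are causal, $\supp\Theta\xi\subset[0,\infty)$. Consider (\ref{Eq:system}) as a linear system for the right coefficients of a vector $\tilde\zeta$ supported in $\supp\Theta\xi$. By (\ref{Eq:var}), its nonzero coefficients are $1$ or partial derivatives of shifts $f(t')$ with $t'\ge0$. Thus they lie in $\mathcal F$. By Lemma~\ref{Lem:support}, its solution space is the line $\Theta\xi\,\K^*$. Hence there is a nonzero $c\in\K^*$ such that all the right coefficients of $\Theta\xi c$ lie in $\mathcal F$. In the same way we obtain $c'\ne0$ for $\xi'$.

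Right multiplication by $\delta^p$ or $\delta^q$ shifts the right coefficients forward. So the four vectors
\begin{equation}\label{Eq:four}
\Theta\xi c,\qquad\Theta\xi c\,\delta^q,\qquad\Theta\xi'c',\qquad\Theta\xi'c'\delta^p
\end{equation}
have their right coefficients in $\mathcal F$. A linear relation between them over $\K^*$ amounts to $\xi\tilde u+\xi'\tilde v=0$, with $\supp\tilde u\subseteq\{0,q\}$ and $\supp\tilde v\subseteq\{0,p\}$. By the definition of $\xi$ and $\xi'$, this gives $\tilde u=ur$ and $\tilde v=vr$ with $r=A_1\tilde u+A_2\tilde v$. Then (\ref{Eq:deg}) with $\phi=\pm{\rm id}$ gives $r\in\K^*$. The relation is therefore unique up to a factor, and by (\ref{Eq:uv}) its coefficients are
$$-\frac1c,\qquad\frac{b(p)}{c(q)},\qquad\frac g{c'},\qquad-\frac1{c'(p)}.$$
Since the vectors (\ref{Eq:four}) are defined over $\mathcal F$, the ratios of these coefficients lie in $\mathcal F$.

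Write $c_1\sim c_2$ if $c_1/c_2\in\mathcal F$. This relation is preserved by forward shifts. We have shown that
$$c(q)\sim c\,b(p),\qquad c'\sim c\,g,\qquad c'(p)\sim c.$$
The last two relations give $c(p)g(p)\sim c$. Shifting the first relation by $p$, we get
$$c(p+q)\sim c(p)\,b(2p)\sim c\,b(2p)/g(p)=c\,b(p).$$
Shifting $c(p)g(p)\sim c$ by $q$, we get
$$c(p+q)\,g(p+q)\sim c(q)\sim c\,b(p).$$
Hence $g(p+q)\in\mathcal F$. But $g(p+q)=z/z(-p)$, which contradicts (\ref{Eq:old}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:support}]
The shifts $b(s)$, $s\in\mathbb R$, are pairwise distinct, because $b$ is a non-constant function of finitely many samples. Let $\zeta\ne0$, and write $\zeta r=\xi r'$ as in (\ref{Eq:rankone}). By (\ref{Eq:deg}), for every $\phi$ and $i=1,2$,
\begin{align*}
\deg_\phi\zeta_i-\deg_\phi\xi_i&=\deg_\phi r'-\deg_\phi r\\
&=\deg_\phi\Theta\zeta-\deg_\phi\Theta\xi\le0.
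\end{align*}
The support of $\xi_2=vA_1$ lies in $\{0,p,2p\}$ and contains $2p$. Taking for $\phi$ the maps $\pm{\rm id}$ and the maps which vanish at $p$, we get $\supp\zeta_2\subseteq[0,2p]\cap\mathbb Qp$. After subtracting an element of $\xi\K^*$ from $\zeta$, we may write
$$\zeta_2=\sum_{s\in[0,p)\cap\mathbb Qp}\big(\delta^sc_s+\delta^{s+p}c_{s+p}\big).$$
Now $A_2\zeta_2\in A_1\D$. The right coefficients of an element of $A_1\D$ have sum zero on each coset of $\mathbb Zp$. As $q\notin\mathbb Qp$, the cosets of $s$ and of $s+q$ give
$$c_s+c_{s+p}=0,\qquad b(s)c_s+b(s+p)c_{s+p}=0.$$
Thus $\zeta_2=0$, and so $\zeta=0$.

For $\xi'$, we use $\xi'_1=uA_2$ in the same way and reduce to
$$\zeta_1=\sum_{s\in[0,q)\cap\mathbb Qq}\big(\delta^sc_s+\delta^{s+q}c_{s+q}\big),\qquad A_1\zeta_1\in A_2\D.$$
The right ideal $A_2\D$ splits along the cosets of $\mathbb Zq$. It contains $\delta^s-\delta^{s+q}b(s)$, and by (\ref{Eq:deg}) it contains no nonzero monomial. The cosets of $s$ and of $s+p$ therefore give
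$$b(s)c_s+c_{s+q}=0,\qquad b(s+p)c_s+c_{s+q}=0.$$
Again $\zeta=0$.
\end{proof}

\section{Impossibility of checking the condition for three delays}\label{sec:4}
For $\tau=(\tau_1,\tau_2,\tau_3)$ with positive entries, let $\sigma\tau$ be obtained by subtracting from a largest entry the sum of the other two. The \emph{Arnoux--Rauzy algorithm} iterates $\sigma$ and stops as soon as an entry is not positive. Let $\mathcal R\subset(0,\infty)^3$ be the set on which it never stops.

The set $\mathcal R$ is contained in the cone over the Rauzy gasket, and differs from it by a subset of countably many rational planes \cite{arnoux}. The gasket has Hausdorff dimension less than $2$ \cite{avila} and greater than $1.19$ \cite{matheus}. Hence $\mathcal R$ is a null set of Hausdorff dimension greater than $2$. It contains no commensurate vector, since positive integers cannot decrease forever. It contains
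$$\tau^*=(\beta^2,\beta,1),\qquad\beta^3=\beta^2+\beta+1,\quad\beta\approx1.839,$$
because $\sigma\tau^*$ is a permutation of $\tau^*/\beta$. The entries of $\tau^*$ are independent over $\mathbb Q$.

\begin{thm}\label{Thm:three}
Let $\tau\in(0,\infty)^3$, and let $\lambda$ be given by (\ref{Eq:lambda}), with Jacobian $L$.
\begin{itemize}
\item[(i)] If $\tau\notin\mathcal R$, then $\lambda$ satisfies \textbf{(B)}, \textbf{(R)} and \textbf{(C)}. The change of coordinates and its inverse can be chosen rational, with denominators which depend only on $z$.
\item[(ii)] If $\tau\in\mathcal R$, then $\lambda$ satisfies none of \textbf{(B)}, \textbf{(R)} and \textbf{(C)}, and there is no causal retraction at any solution. However, for every $\varepsilon>0$, $\lambda$ is a component of a rational change of coordinates which, like its inverse, uses finitely many samples, all at times $\le\varepsilon$.
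\item[(iii)] If $\tau\notin\mathcal R$, then every causal right-inverse of $L$ contains at least
$$\tfrac14\big(\|\tau-\tau^*\|_\infty^{-1/3}-3\big)$$
different powers of $\delta$. The inverse of every bicausal change of coordinates with component $\lambda$ contains at least as many delays.
\end{itemize}
\end{thm}

\begin{rem}
The fractal comes from the nonlinearity. Let the entries of $L$ be polynomials with constant coefficients in $X_i=\delta^{\tau_i}$, with $\tau$ rationally independent. Then \textbf{(R)} holds if and only if these polynomials have no common zero in $\{0\}\cup(\mathbb C\setminus\{0\})^3$, which does not depend on $\tau$. Indeed, this condition says that their ideal contains some $\delta^a$ and some $1-G$, where $G$ has only positive exponents, and $\delta^a$ divides a power of $G$.
\end{rem}

A \emph{sign algorithm} is a deterministic procedure which may carry out any computation, but which learns about $\tau$ only by asking for the signs of real polynomials in $\tau$, one at a time. This covers the real-number machines of \cite{bss}. A Euclid-type procedure such as \cite[Algorithm~1]{chen} compares degrees, so it uses only linear forms with integer coefficients.

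\begin{cor}\label{Cor:alg}
No sign algorithm decides, for all rationally independent $\tau$, whether $\lambda$ satisfies \textbf{(C)}. If a sign algorithm uses only integer linear forms and is never wrong on such inputs, then it does not stop at $\tau^*$. The same holds for \textbf{(R)} and \textbf{(B)}.
\end{cor}
\begin{proof}
We follow the usual argument of \cite{bss}. Suppose that a correct algorithm stops at a rationally independent $\tau\in\mathcal R$, and that none of the nonzero polynomials it tested vanishes at $\tau$. Then it answers NO on a neighborhood of $\tau$. Since $\mathcal R$ is null, this neighborhood contains rationally independent points outside $\mathcal R$, which contradicts Theorem~\ref{Thm:three}\,(i). This proves the statement about $\tau^*$. In general, the algorithm can test only countably many polynomials. Their zero sets and the rational planes have dimension at most $2$, so they do not cover $\mathcal R$.
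\end{proof}

Let $G(\tau)$ be the multigraph whose vertex set is the interval $[0,h]$. For $i=1,2,3$ and $0\le s\le\tau_i$, it has an edge $(s,i)$ of \emph{type} $i$ which joins $s$ to $s+\ell_i$. Two parallel edges count as a cycle. This is the orbit graph of the special system of isometries studied in \cite{avila}.

For $\xi_s=(Y_{1,s},Y_{2,s},Y_{3,s},Z_{1,s},Z_{2,s},Z_{3,s})^T$, the coefficient of $\delta^v$ in (\ref{Eq:var}) is
\begin{align}
E_v=\sum_{i=1}^3\big[&Y_{i,v}-z_i(v-h)Y_{i,v-\ell_i}-y_i(v-\ell_i)Z_{i,v-h}\nonumber\\
&+z_i(v-3h)Z_{i,v-2h}+z_i(v-2h)Z_{i,v-3h}\big].\label{Eq:Ev}
\end{align}

\begin{lem}\label{Lem:cycle}
Let $U$ be a non-empty relatively open subset of the set of all signals, or of the set of solutions of $\lambda=0$. For each $s$, let $\xi_s$ be a $C^1$ function, defined near $U$, of finitely many samples at times $\le s$. Suppose that the number $N_0$ of indices $s$ with $\xi_s\not\equiv0$ on $U$ is finite and positive, and that each $E_v$ is constant on $U$. Then $G(\tau)$ has a cycle of length at most $2N_0$.
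\end{lem}

\begin{lem}\label{Lem:graph}
(i) If $\tau\in\mathcal R$, then $G(\tau)$ has no cycle. (ii) If $G(\tau)$ has a cycle of length $N$, then $(2N+3)^3\|\tau-\tau^*\|_\infty\ge1$.
\end{lem}

Item (i) is essentially known from the Rauzy induction for systems of isometries \cite{dynnikov,avila}. We include a proof because we need it for every orbit, including those through the endpoints. Both lemmas are proved after the theorem.

\begin{proof}[Proof of Theorem \ref{Thm:three}]
(i) Write $\lambda=Ay+\gamma$, where $\gamma$ depends only on $z$ and $A=[1-X_1,1-X_2,1-X_3]$. Initially $X_i=m_i\delta^{\ell_i}$ with $m_i=z_i(-h)$. We keep the following two properties along the algorithm, with $h$ and $\ell_i$ recomputed from the current $\tau$:
\begin{itemize}
\item the $m_i$ are Laurent monomials in samples of $z$ at times $\le-h$;
\item the shifts of $m_1,m_2,m_3$ are multiplicatively independent.
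\end{itemize}
Suppose that $\tau$ is positive and, say, that $\tau_1$ is a largest entry. For $\sigma\tau$ we have $h'=h-\ell_1=\tau_1$, $\ell_1'=\ell_1$, and $\ell_j'=\ell_j-\ell_1\ge0$ for $j=2,3$. Lemma~\ref{Lem:binom}\,(i) replaces $X_j$ by $X_1^{-1}X_j=(m_j/m_1)(\ell_1)\,\delta^{\ell_j'}$ for $j=2,3$. These column operations are causal, and they preserve both properties.

At any stage, let $\{i,j,k\}=\{1,2,3\}$ and apply Lemma~\ref{Lem:binom}\,(ii) to $X_j$ and $X_k$. Since $\ell_j+\ell_k-h=\tau_i$, the function $g$ depends only on samples at times $\le\tau_i$. By the second property, $g\ne1$ unless $\ell_j=\ell_k=0$. In that case $1-X_j$ is already a causal unit.

If $\tau\notin\mathcal R$, we reach a stage with $\tau_i\le0$. Then $(1-X_j)u+(1-X_k)v=1$ with $u,v$ causal. By Lemma~\ref{Lem:binom}\,(iii), the original row satisfies $AQ=[1,0,0]$, where $Q$ is a product of causal elementary matrices with coefficients rational in $z$. Put $\tilde y=Q^{-1}y$. Then $\lambda=\tilde y_1+\gamma$, and $(\lambda,\tilde y_2,\tilde y_3,z)$ is the required change of coordinates.

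(ii) Let $\tau\in\mathcal R$. Each step decreases $h$ by the sum of two entries, and $h$ stays positive. So we reach a stage with $\tau_i<\varepsilon$ for some $i$. The operators with non-negative exponents whose left coefficients depend only on samples of $z$ at times $\le\varepsilon$ form a ring. The construction in (i) can be carried out over this ring, which proves the last statement. The second column of $Q$, extended by zeros, also shows that the right-annihilator of $L$ is not zero.

Let $\xi$ be a nonzero causal vector with $L\xi=0$ or $L\xi=1$. Its coefficients are analytic on a dense open set of signals. Lemma~\ref{Lem:cycle} gives a cycle in $G(\tau)$, which contradicts Lemma~\ref{Lem:graph}\,(i). Hence \textbf{(C)} and \textbf{(R)} fail, and so does \textbf{(B)}.

Suppose that $\rho$ is a causal retraction at a solution $\bar x$. Let $\xi_s$ be the derivative of $\rho(x)(s)$ with respect to $z_1(0)$. Differentiating $\lambda(\rho(x))(v)=0$ gives $E_v=0$ on the solutions near $\bar x$; only finitely many $v$ are concerned. A change of $z_1(0)$ in a solution can be compensated by changing $y_1$ at times $\ge h$. Since $\rho$ is causal and fixes the solutions, $Z_{1,0}=1$. Lemma~\ref{Lem:cycle} gives the same contradiction.

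(iii) Apply Lemma~\ref{Lem:cycle} to the right-inverse, and then Lemma~\ref{Lem:graph}\,(ii). This gives $(4N_0+3)^3\|\tau-\tau^*\|_\infty\ge1$. For a change of coordinates, the column of $\Psi$ which corresponds to $\lambda$ is a right-inverse.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:cycle}]
We first explain how to vary one sample $z_j(r)$ inside $U$. In the case of all signals, we add $\epsilon$ to it. In the case of solutions, we also recompute $y_1$ at times $\ge r+h$ from (\ref{Eq:lambda}) by the method of steps. Every sample is then a polynomial in $\epsilon$, so the signal stays in $U$ for small $\epsilon$. No other sample at a time $<r+h$ changes.

Discard the components of $\xi$ which vanish on $U$. Let $T$ be the maximum of $s+\ell_i$ over the remaining $Y_{i,s}$ and of $s+3h$ over the remaining $Z_{i,s}$. Then all the samples which occur in (\ref{Eq:Ev}), for any $v$, are at times $<T$.

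Suppose that $Y_{i,T-\ell_i}\equiv0$ for all $i$. Then
$$E_T=\sum_iz_i(T-2h)Z_{i,T-3h}.$$
Varying $z_j(T-2h)$ leaves all the $Z_{i,T-3h}$ unchanged, so $Z_{j,T-3h}\equiv0$ for each $j$. This contradicts the definition of $T$.

Hence $Y_{j,T-\ell_j}\ne0$ for some $j$ at some point of $U$. After small variations, the finitely many samples of $z$ which occur in (\ref{Eq:Ev}) are also nonzero at this point. Let $\partial$ be the derivative with respect to $z_j(T-h)$ there. By causality, $\partial Z_{i,s}=0$ for all $s$, and $\partial Y_{i,s}=0$ for $s<T-h$. The sample $z_j(T-h)$ occurs explicitly in (\ref{Eq:Ev}) only as the factor of $Y_{j,T-\ell_j}$ in $E_T$. Therefore
$$\sum_i\big[\partial Y_{i,v}-z_i(v-h)\,\partial Y_{i,v-\ell_i}\big]=\begin{cases}Y_{j,T-\ell_j},&v=T,\\0,&v\ne T.\end{cases}$$
Join $s$ to $s+\ell_i$ by an edge whenever $\partial Y_{i,s}\ne0$. All these edges lie in $[T-h,T]$, so they form a translate of a finite subgraph of $G(\tau)$. The equation at $T$ shows that this subgraph is not empty. The other equations show that no vertex except $T$ has degree one. A finite forest with an edge has at least two such vertices, so the subgraph contains a cycle. At most two edges of the cycle have the same lower endpoint $s$, and $\xi_s\not\equiv0$ for every such $s$. Its length is therefore at most $2N_0$.
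\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:graph}]
(i) Let $\tau\in\mathcal R$ and, say, $\tau_1>\tau_2+\tau_3=\ell_1$. We have $\tau_2\ne\tau_3$. Otherwise neither of them could ever be reduced to a positive value, and $2\tau_2$ would be subtracted from $\tau_1$ forever. The edges of types $2$ and $3$ have their lower endpoints in $[0,\ell_1)$ and their upper endpoints in $(\tau_1,h]$.

Each $v\in(\tau_1,h]$ is the upper endpoint of one edge of type $1$, and these edges are pairwise disjoint. Contract each of them to its lower endpoint $v-\ell_1$. For $j=2,3$, the edge $(s,j)$ now joins $s$ to $s+\ell_j-\ell_1$. The remaining edges of type $1$ are those with $s\le\tau_1-\ell_1$. So the contracted graph is $G(\sigma\tau)$.

Every cycle contains a contracted edge. Indeed, suppose that it has edges of type $1$ but none of them is contracted. The upper endpoint of the highest one lies in $[\ell_1,\tau_1]$, where it meets no other edge of the cycle. This is impossible. If the cycle has no edge of type $1$, then in one orientation it goes alternately up by $\ell_2$ and down by $\ell_3$, which forces $\tau_2=\tau_3$.

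After contraction, the other edges of the cycle form a non-empty closed walk without repeated edges. Thus $G(\sigma\tau)$ has a strictly shorter cycle. As $\sigma\tau\in\mathcal R$, this could be repeated forever, which is absurd.

(ii) Write the successive vertices as $v_0+\langle n_j,\tau\rangle$, $0\le j\le N$. Here $n_0=0$, and $n_{j+1}-n_j\in\mathbb Z^3$ is the coefficient vector of the step $\pm\ell_i$. Then
$$\langle n_N,\tau\rangle=0,\qquad\langle n_j-n_k-(1,1,1),\tau\rangle\le0\quad\text{for all }j,k.$$
If these conditions also held for $\tau^*$, the same steps would give a closed walk without backtracking in $G(\tau^*)$, contrary to (i). So there is $n\in\mathbb Z^3$ with $\|n\|_1\le2N+3$ and $\langle n,\tau\rangle\le0<\langle n,\tau^*\rangle$. The number $\langle n,\tau^*\rangle$ is a nonzero algebraic integer in $\mathbb Q(\beta)$. Its other two conjugates have modulus at most $\|n\|_1$, because those of $\beta$ lie in the unit disc. Its norm is a nonzero integer, and hence
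$$\|n\|_1^{-2}\le\langle n,\tau^*\rangle\le\|n\|_1\|\tau-\tau^*\|_\infty.\qedhere$$
\end{proof}

\begin{example}
1) Let $\tau=(2,3,4)$, so that $h=9$, $\ell=(7,6,5)$ and $\sigma\tau=(2,3,-1)$. One step gives $X_1=(z_1/z_3)(-4)\,\delta^2$ and $X_2=(z_2/z_3)(-4)\,\delta$. For this pair,
$$g=\frac{z_2(-1)\,z_1(-2)\,z_3(-3)}{z_1(-1)\,z_3(-2)\,z_2(-3)}.$$
This function is causal, and the resulting change of coordinates is defined where $g\ne1$ and the $z_i$ do not vanish.

2) Let $\tau=(t_{k+2},t_{k+1},t_k)$, where $t_k$ is the sequence $1,1,2,4,7,13,\ldots$ with $t_{k+3}=t_{k+2}+t_{k+1}+t_k$. These delays are commensurate, so $\lambda$ satisfies \textbf{(B)}. The other roots of the equation of $\beta$ have modulus $\beta^{-1/2}$, and so $\|\tau/t_k-\tau^*\|_\infty=O(t_k^{-3/2})$. Rescale time by $t_k$ and apply Theorem~\ref{Thm:three}\,(iii). Although (\ref{Eq:lambda}) has only six nonzero delays, the inverse of any such change of coordinates needs at least a constant times $\sqrt{t_k}$ delays. In the limit $\tau^*$, no finite number is enough.
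\end{example}

\section{Arbitrary delays and applications to differential-algebraic equations}\label{sec:5}
A weak form of the implicit function theorem holds for all delays. It parametrizes the solutions causally by $n$ free signals, which are redundant.

\begin{pro}\label{Pro:weak}
Let $\nu\in\K^k$ have arbitrary non-negative real delays, and suppose that its Jacobian has a causal right-inverse $L^\dagger$. If $\nu$ and $L^\dagger$ are regular along a solution $\bar x$, then there is an analytic causal retraction at $\bar x$.
\end{pro}
\begin{proof}
Write $L^\dagger=\sum_r\delta^rL^\dagger_r$. Consider the finitely many delays which occur in $\nu$, in the exponents of $L^\dagger$ and in its left coefficients. Let $D$ be their maximum and $M$ the additive monoid they generate. Then $M$ has finitely many elements in each bounded interval.

For $s\in\mathbb R$ and small $c\in\mathbb R^k$, let $\Phi_{s,c}$ be the time-one flow of the vector field whose component on $x(s+r)$ is $L^\dagger_r(s)c$. It changes only samples at times in $[s,s+D]$. By (\ref{Eq:var}), it adds $c$ to $\nu(s)$ and leaves $\nu(v)$ unchanged for $v\ne s$. For any $t$, the samples at times in $t-M$ evolve autonomously under this flow, and they do not move unless $s\in t-M$.

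Given $w$ near $\bar x$, put $c_s=-\nu(w)(s)$. Apply to $w$ the maps $\Phi_{s,c_s}$, $s\in t-M$, in \emph{decreasing} order of $s$. The sample at time $t$ no longer changes once $s<t-D$, and we call its final value $\rho(w)(t)$. Only finitely many flows are involved, so $\rho$ is analytic, causal and time-invariant, with finitely many delays. If $w$ is a solution, then all $c_s$ vanish and $\rho(w)=w$.

In general, continue the process down to $s=t-2D$. The resulting signal $x'$ satisfies $\nu(x')(t)=0$. For each delay $r$ of $\nu$, the flows with $s\notin t-r-M$ do not affect the samples at times in $t-r-M$. Hence $x'(t-r)=\rho(w)(t-r)$, and so $\nu(\rho(w))(t)=0$.
\end{proof}

\begin{rem}
Consider the DDAE $\dot y_2=f_1(\bx)$, $\dot z=f_2(\bx)$, $0=\mu(\bx)$, with $p/q$ irrational. In the first pass of the index reduction \cite[Algorithm~2]{chen}, the assumption \textbf{(C)} of line 9 holds, but the coordinates required in line 14 do not exist. By Theorem~\ref{Thm:two}\,(ii), they do exist once a state $\omega$ with $\dot\omega=0$ is appended. For a DDAE with the constraint $\lambda=0$, the assumption of line 9 is the one which Corollary~\ref{Cor:alg} shows to be uncheckable. Auxiliary states do not help there, because they only add zero columns to $L$ and so do not affect \textbf{(R)}.
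\end{rem}

\section{Conclusions and Perspectives}\label{sec:6}
Commensurability cannot be removed from the time-delay implicit function theorem of \cite{chen}. With two independent delays, its conditions no longer give a meromorphic bicausal change of coordinates, even when the Jacobian has a unimodular completion. With three, no sign algorithm can check them. A regular right-inverse still gives a causal retraction.

Three questions remain open. We do not know whether \textbf{(R)} can be checked by a sign algorithm for polynomial equations with two independent delays. We do not know whether \textbf{(R)} always implies \textbf{(B)} locally after auxiliary signals are added, as it does for (\ref{Eq:mu}). Finally, Corollary~\ref{Cor:alg} fixes the equation and varies the delays. It does not settle whether \textbf{(C)} is decidable when the delays are fixed algebraic numbers and the polynomial equation is the input.

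\end{document}
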